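# SELF-CALIBRATING QUANTILE REGRESSION IN GAUSSIAN SINGLE-INDEX MODELS: EXACT SPARSITY THRESHOLDS FOR THE ORACLE RATE

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper determines when the quantile curves of a heteroscedastic single-index model can be estimated at the same rate as if the index were known. The covariates are Gaussian with an unknown, well-conditioned covariance matrix, and the error is independent of them. The index has $k\le p^\nu$ nonzero coefficients, $\nu<1/2$, and the unknown functions have smoothness $s>2$. We first prove that the joint law of the response and an inaccurate, positively correlated index determines both the inaccuracy and the true quantile curves, unless the model is linear or log-linear. This leads to an estimator that measures and removes the error of its own first step. We then obtain a dichotomy for the local minimax rate around smooth models with finite variance, a positive error density and a nonzero linear quantile slope. Apart from explicit logarithmic factors, the oracle rate is attainable if and only if $k\log p\lesssim n^{(2s-1)/(2s+1)}$, with exactly three exceptions. Around linear, log-linear and homoscedastic normal models, the threshold is $n^{(s+1)/(2s+1)}$.

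*Key words and phrases:* Deconvolution, heteroscedasticity, local minimax rate, oracle property, quantile regression, single-index model, sparsity.

## 1. Introduction

Quantile regression (Koenker and Bassett (1978)) describes how the distribution of a response changes with the covariates, and a single-index structure keeps that description one-dimensional. Chaudhuri, Doksum, and Samarov (1997) and Wu, Yu, and Yu (2010) estimated the index by nonparametric smoothing. Zhu, Huang, and Li (2012), in the spirit of Li and Duan (1989), found a shortcut. Under a linearity condition on the covariates, linear quantile regression already points in the direction of the index. Smoothing against the fitted index then does as well as an oracle who knows the true one. Their theory keeps the dimension fixed. They expected the oracle property to persist in high dimensions, suggested a penalized first step, and asked how estimation of the index affects confidence bands.

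We study their model,
$$
Y=G(Z)+\sigma(Z)\varepsilon,\qquad Z=\mathbf x^{\rm T}\boldsymbol\beta_0, \tag{1.1}
$$
where $\varepsilon$ is independent of $\mathbf x$ and has distribution function $F$. We take $\mathbf x\sim N_p(0,\Sigma)$ and fix the scale of the index by $\operatorname{Var}(Z)=1$. All of $G,\sigma,F,\boldsymbol\beta_0$ and $\Sigma$ are unknown. The target is the family of quantile curves
$$
Q(\tau,z)=G(z)+\sigma(z)F^{-1}(\tau).
$$
If $\boldsymbol\beta_0$ has $k$ nonzero entries, its squared estimation error is of order $v=k\log p/n$. We ask how large $v$ can be before it affects the estimation of $Q$.

Risk bounds for sparse single-index regression, such as those of Alquier and Biau (2013), concern the composite function of $\mathbf x$ and contain the first-order error $\sqrt v$. For smoothness $s$, they give the oracle rate only up to $k\log p\approx n^{1/(2s+1)}$. For the curves themselves one may hope for an error of order $v$, and the linear model suggests that nothing better is possible. In very sparse linear regression, the explained variance cannot be estimated with error below order $v$ (Verzelen and Gassiat (2018)). With an unknown noise level, neither can the loss of a rate-optimal estimator (Cai and Guo (2018)).

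The closest work is that of Sawaya, Uematsu, and Imaizumi (2024). They treated a fitted index as a regressor measured with error, and estimated the mean link by deconvolution at the rate $(\log n)^{-s/2}$ when $p/n$ tends to a positive constant. They obtained the error variance from adjustments of Bellec (2022) that are specific to that regime. In the measurement error literature, Reiersøl (1950) settled identification of the linear model, and Schennach and Hu (2013) showed that nonlinear models with an additive independent error are usually identified without side information. Their result allows non-Gaussian regressors, but not an unknown scale function. Such a function is a real obstacle, because it can absorb the extra variance that an inaccurate index creates.

We make three contributions. The conditions are listed in Section A.1.

(a) If $\varepsilon$ has a density and $EY^2<\infty$, an inaccurate index destroys the location-scale form (1.1), unless the model is linear or log-linear. For smooth models with a positive error density, the departure is of first order in the squared index error, with one further exception: the homoscedastic normal model. We call these three families *singular*, and all other such models *regular*.

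(b) Near a regular model, any first step whose correlation with $Z$ is bounded below by a positive constant leads to a consistent estimate of $Q$, an estimate of its own error, and a simultaneous confidence band. The correction uses neither sparsity nor knowledge of $\Sigma$.

(c) For $s>2$ and $k\le p^\nu$, $\nu<1/2$, we find the exact threshold for the oracle rate in the local minimax sense. Ignoring logarithms, it is $k\log p\asymp n^{(2s-1)/(2s+1)}$ at regular models and $k\log p\asymp n^{(s+1)/(2s+1)}$ at singular ones.

As $s$ grows, the two thresholds approach $n$ and $\sqrt n$. The familiar $\sqrt n$ limit on sparsity is therefore confined to the three most classical submodels of (1.1).

Section 2 develops the identification results and the estimator. Section 3 gives the minimax rates and examples, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. A Self-Calibrating Estimation Procedure

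Write $\theta=(G,\sigma,F)$, and fix $s>2$. Our bounds are uniform over a neighborhood $\mathcal N_\eta$ of a smooth center $\theta_0=(G_0,\sigma_0,F_0)$. It consists of all $\theta$, with $G$ and $\sigma>0$ measurable and $F$ continuous, such that $G-G_0$, $\sigma-\sigma_0$ and $F-F_0$ have Hölder $C^s$ norm at most $\eta$ on $[-1/\eta,1/\eta]$. For $L\ge4$, let
$$
\|Q\|_L=\sup\{|Q(\tau,z)|:\ 1/L\le\tau\le1-1/L,\ |z|\le L\}.
$$
We split a random sample of size $n$ into three parts of size $n_1=\lfloor n/3\rfloor$.

### 2.1. Estimation of $\boldsymbol\beta_0$

Let $\rho_\tau(r)=r\{\tau-\mathbf 1(r<0)\}$. On the first subsample, at a fixed level $\tau_0$, compute
$$
(\widehat\alpha,\widehat{\boldsymbol\beta})\in\operatorname*{argmin}_{\alpha,\boldsymbol\beta}\ \frac1{n_1}\sum_i\rho_{\tau_0}(Y_i-\alpha-\mathbf x_i^{\rm T}\boldsymbol\beta)+\lambda(|\alpha|+\|\boldsymbol\beta\|_1). \tag{2.1}
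$$
Let $U$ be $\mathbf x^{\rm T}\widehat{\boldsymbol\beta}$ standardized to unit variance, conditionally on $\widehat{\boldsymbol\beta}$. When $U$ and $Z$ are positively correlated, define the *index error* $u\in[0,1)$ by $\operatorname{Corr}(U,Z)=\sqrt{1-u}$.

**Proposition 1.** *Assume* (i)–(iii), *and let $\lambda=A_0(\log p/n)^{1/2}$ with $A_0$ a sufficiently large constant. There are $\eta,c_0,C>0$ such that, if $v\le c_0$, then the correlation is positive and $u\le Cv\le1/2$ with probability $1-O(1/p)$, uniformly over $\theta\in\mathcal N_\eta$, $\boldsymbol\beta_0$ and $\Sigma$.*

This combines Theorem 1 of Zhu, Huang, and Li (2012) with standard arguments of van de Geer (2008) and Belloni and Chernozhukov (2011).

Let $F(y\mid z)=F\{(y-G(z))/\sigma(z)\}$ and, for $W\sim N(0,1)$, put
$$
T_ug(z)=E\,g(\sqrt{1-u}\,z+\sqrt u\,W).
$$
The distribution function of $Y$ given $U=z$ is $F^u(y\mid z)=T_u\{F(y\mid\cdot)\}(z)$. Denote its quantile function by $Q^u$, or $Q^u_\theta$. The usual second step estimates $Q^u$ in place of $Q$. To correct it we need $u$, which is unobserved.

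### 2.2. Identification of the index error

Call the model *linear* if $G$ is affine and $\sigma$ is constant. Call it *log-linear* if $\sigma(z)=\sigma(0)e^{bz}$, $b\ne0$, and $G=c_1+c_2\sigma$; then $\log|Y-c_1|$ follows a linear model.

**Theorem 1.** *Let $G$ and $\sigma>0$ be measurable, let $\varepsilon$ have a density with mean zero and variance one, and suppose $EY^2<\infty$. For $u\in(0,1)$, the conditional laws of $Y$ given $U$ form a location-scale family if and only if $(G,\sigma)$ is almost everywhere linear or log-linear. Consequently, among all such models and all $u\in[0,1)$, the law of $(U,Y)$ determines $u$ and the law of $(Z,Y)$, unless the model is linear or log-linear.*

The index error can thus be read from the way the *shape* of the conditional distribution varies with the fitted index. For a conditional quantile function $Q$, define
$$
S(\tau,z)=\frac{Q(\tau,z)-Q(1/2,z)}{Q(3/4,z)-Q(1/4,z)},\qquad D_L(Q)=\sup|S(\tau,z)-S(\tau,z')|,
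$$
where the supremum is over $1/L\le\tau\le1-1/L$ and $|z|,|z'|\le L$. Set $D_L=\infty$ if a denominator is not positive. Under (1.1), $D_L(Q)=0$.

We call $\theta_0$ **singular** if it is linear, or log-linear, or has $\sigma_0$ constant and $F_0$ normal. Otherwise it is **regular**.

**Theorem 2.** *Assume* (i). *If $\theta_0$ is singular, then $D_L(Q^u_{\theta_0})=o(u)$ as $u\to0$, for every $L$. If $\theta_0$ is regular and $\bar u<1$, then for every sufficiently large $L$ there are $\eta,c>0$ such that*
$$
D_L(Q^u_\theta)\ge cu\qquad\text{for all }\theta\in\mathcal N_\eta,\ 0\le u\le\bar u. \tag{2.2}
$$

To see where the exceptions come from, put $a=G'/\sigma$, $b=\sigma'/\sigma$, $f=F'$, $\ell=f'/f$ and $e=F^{-1}(\tau)$. A small-error expansion, of the kind studied by Chesher (2017), gives
$$
Q^u(\tau,z)=Q(\tau,z)-\frac{u\sigma}2\left\{\ell(e)(a+be)^2+(b+z)(a+be)-a'-b'e\right\}+o(u). \tag{2.3}
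$$
Terms affine in $e$ are absorbed by $G$ and $\sigma$. Terms in the braces that are free of $z$ are absorbed by $F$. The singular models are those in which nothing is left over.

### 2.3. Estimation of the conditional quantile function

Let $\widehat\varsigma^{\,2}$ be the average of $(\mathbf x_i^{\rm T}\widehat{\boldsymbol\beta})^2$ over the second subsample, and put $V_i=\mathbf x_i^{\rm T}\widehat{\boldsymbol\beta}/\widehat\varsigma$ on the third. For $t\ge0$, define
$$
h_n=\Big(\frac{\log n}n\Big)^{1/(2s+1)},\qquad h(t)^2=\max\Big\{h_n^2,\ \frac t{\log(\mathrm e+t/h_n^2)}\Big\},\qquad r_n(t)=h(t)^s. \tag{2.4}
$$
The function $r_n$ is nondecreasing, and $r_n(Ct)\le C^{s/2}r_n(t)$ for $C\ge1$. Its value $r_n(0)=h_n^s$ is the optimal uniform rate of univariate regression (Stone (1982)), which is the oracle rate here.

For each trial value $t\in\{0,1/n,\ldots,(n-1)/n\}$, we remove an error of variance $t$ with the deconvolution kernel of Stefanski and Carroll (1990) and Fan and Truong (1993). See Delaigle (2008) for deconvolution with small error variance. With $\Lambda$ as in condition (iv), let
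$$
K_t(x)=\frac1{2\pi}\int e^{-i\xi x}\Lambda\{h(t)\xi\}e^{t\xi^2/2}\,d\xi,\qquad 
\widehat F_t(y\mid z)=\frac{\sum_i\mathbf 1(Y_i\le y)K_t(z\sqrt{1-t}-V_i)}{\sum_iK_t(z\sqrt{1-t}-V_i)}.
$$
Let $\widehat Q_t(\tau,z)=\inf\{y\in[-B,B]:\widehat F_t(y\mid z)\ge\tau\}$, set to $B$ if undefined. We stop at the first $t$ for which the result looks like a location-scale family:
$$
\widehat t=\min\{t:\ D_L(\widehat Q_t)\le A\,r_n(t)\},\qquad \widehat Q=\widehat Q_{\widehat t}. \tag{2.5}
$$
If no $t$ qualifies, take $\widehat t=0$. After the first step, only one-dimensional smoothing is needed.

**Theorem 3.** *Assume* (i) *and* (iv), *and fix $\bar u<1$. Let $\mathbf x$ be centered Gaussian, of any dimension and covariance. Let $\widehat{\boldsymbol\beta}$ be any vector computed from the first subsample, with index error $u\le\bar u$. For every sufficiently large $L$, there are constants $A,B,C,\eta>0$ such that the following hold with conditional probability $1-o(1)$, uniformly over $\theta\in\mathcal N_\eta$ and all such designs and first steps.*

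(a) *For any center, $\|\widehat Q_0-Q\|_L\le C(h_n^s+u)$.*

(b) *For a regular center,*
$$
\|\widehat Q-Q\|_L\le Cr_n(\widehat t\,),\qquad|\widehat t-u|\le Cr_n(\widehat t\,),\qquad r_n(\widehat t\,)\le Cr_n(u).
$$

At a regular center, (2.2) shows that the bias $\|Q^u-Q\|_L$ of the uncorrected estimator is really of order $u$. The correction replaces it by at most $u^{s/2}$. If $u$ stays bounded away from zero, so that the index estimate is inconsistent, $\widehat Q$ still converges at the rate $(\log n)^{-s/2}$.

Part (b) has two further consequences. First, $\widehat t/u\to1$ whenever $u/h_n^s\to\infty$, so the loss of the first step is estimable. Second, $\widehat Q\pm Cr_n(\widehat t\,)$ is a conservative confidence band, simultaneous in $\tau$ and $z$, whose width adapts to the unknown accuracy of the first step.

## 3. Minimax Rates and Examples

### 3.1. Minimax rates

Fix $L_0\ge4$. Define the local minimax error by
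$$
\mathcal R_n=\inf\Big\{r:\ \inf_{\widetilde Q}\sup P\big(\|\widetilde Q-Q\|_{L_0}>r\big)\le1/4\Big\}.
$$
The inner infimum is over all estimators. The supremum is over $\theta\in\mathcal N_\eta$ and over $(\boldsymbol\beta_0,\Sigma)$ satisfying (iii).

**Theorem 4.** *Assume* (i)–(iv), *$s>2$, and $2\le k\le p^\nu$ for a fixed $\nu<1/2$. There are $\eta_0,c_0>0$ such that, for every fixed $\eta\le\eta_0$ and $\gamma>0$, the following hold as $n\to\infty$.*

(a) *If $\theta_0$ is regular and $v\le n^{-\gamma}$, then*
$$
\mathcal R_n\asymp h_n^s+\Big\{\frac v{\log(\mathrm e+v/h_n^2)}\Big\}^{s/2}.
$$
*The upper bound holds whenever $v\le c_0$, and is attained by* (2.1) *and* (2.5).

(b) *If $\theta_0$ is singular and $v\le n^{-1/4}$, then $\mathcal R_n\asymp h_n^s+v$. For linear and log-linear centers this holds whenever $v\le c_0$.*

(c) *With no restriction on $v$, $\mathcal R_n=O(h_n^s)$ if and only if*
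$$
k\log p=\begin{cases}O\{n^{(2s-1)/(2s+1)}(\log n)^{2/(2s+1)}\},&\theta_0\text{ regular},\\[2pt] O\{n^{(s+1)/(2s+1)}(\log n)^{s/(2s+1)}\},&\theta_0\text{ singular}.\end{cases}
$$

The lower bounds hold even if $\Sigma=I$ is known. The upper bounds do not need $k\le p^\nu$, and the estimators do not use $k$.

### 3.2. Examples

Table 1 lists the exponents in Theorem 4(c).

Table 1. The largest power of $n$ that $k\log p$ may reach at the oracle rate.

| | $s=3$ | $s=4$ | $s\to\infty$ |
|---|---|---|---|
| Guaranteed by a first-order bound | $1/7$ | $1/9$ | $0$ |
| Exact, singular center | $4/7$ | $5/9$ | $1/2$ |
| Exact, regular center | $5/7$ | $7/9$ | $1$ |

Both cases occur in the simulation designs of Zhu, Huang, and Li (2012). Up to the scale of the index, they used $G(z)=\sin(2z)+2\exp(-16z^2)$, with $\sigma(z)=1$ or $\sigma(z)=e^z$. With normal errors, the first design is singular and the second is regular. With their normal mixture or $t(3)$ errors, both are regular. In each of these cases $\operatorname{Cov}(Z,Y)>0$, so condition (ii) holds at some level. For the same homoscedastic link, replacing normal errors by $t(3)$ errors thus raises the admissible sparsity by a power of $n$.

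## 4. Discussion

The oracle property of two-step quantile regression persists in sparse Gaussian designs, and a one-dimensional correction extends it much further at regular models. The gain comes from the independence of $\varepsilon$ and $\mathbf x$. If arbitrary conditional laws of $Y$ given $Z$ were allowed, $F^u$ would itself be an admissible model. Lemma 2 below would then make $Q$ and $Q^u$ indistinguishable for $u$ a small multiple of $v$.

Our results concern the quantile curves. Evaluating a curve at a new covariate vector also incurs the error in that vector's fitted index. The smoothness $s$ is taken as known, and the tuning constants and the band constant depend on the center. We have not studied their practical choice. The Gaussian design is used to make the index error an exact convolution, and we make no claim under the linearity condition alone. The exact rate at a nonlinear homoscedastic normal center is left open when $v\gg n^{-1/4}$, as is the rate at a regular center when $v=n^{-o(1)}$. Neither range affects the thresholds in Theorem 4(c).

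## Appendix: Technical Conditions and Proofs

### A.1. Technical conditions

(i) The functions $G_0$ and $\sigma_0>0$ are infinitely differentiable. The law $F_0$ has a positive, infinitely differentiable density $f_0$ on $\mathbb R$, with mean zero and variance one. Under $\theta_0$, $EY^2<\infty$.

(ii) Under $\theta_0$, the slope $\kappa_0$ of the population linear $\tau_0$-quantile regression of $Y$ on $Z$ is positive.

(iii) The eigenvalues of $\Sigma$ lie in $[1/M,M]$ for a fixed $M\ge1$. The vector $\boldsymbol\beta_0$ has at most $k$ nonzero entries and $\boldsymbol\beta_0^{\rm T}\Sigma\boldsymbol\beta_0=1$. The dimension $p$ tends to infinity with $n$.

(iv) The function $\Lambda:\mathbb R\to[0,1]$ is even and infinitely differentiable, equals one near zero, and vanishes outside $[-1,1]$.

Condition (i) restricts only the center. In (ii), positivity of a nonzero slope fixes the sign of $\boldsymbol\beta_0$. By convexity, (ii) is equivalent to $E\{Z\mathbf 1(Y>y_0)\}>0$, where $y_0$ is the marginal $\tau_0$-quantile. Since $\operatorname{Cov}(Z,Y)=\int E\{Z\mathbf 1(Y>y)\}dy$, it holds at some level whenever this covariance is positive.

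Below, $c$ and $C$ are positive constants that do not depend on $n,p,k$. The standard normal density is $\phi$, and $\phi_u$ is the $N(0,u)$ density.

### A.2. Proof of Proposition 1

The centered population loss is
$$
\mathcal L_\theta(\alpha,\boldsymbol\beta)=E\int_0^{\alpha+\mathbf x^{\rm T}\boldsymbol\beta}\{F(y\mid Z)-\tau_0\}\,dy.
$$
Its restriction to $\boldsymbol\beta=\kappa\boldsymbol\beta_0$ is convex in $(\alpha,\kappa)$. As $\eta\to0$, it converges locally uniformly to its value at $\theta_0$, which is strictly convex and coercive. For small $\eta$, it therefore has a bounded minimizer $(\alpha_\theta,\kappa_\theta)$ with $\kappa_\theta\ge\kappa_0/2$. Since $E(\mathbf x\mid Z)=\Sigma\boldsymbol\beta_0Z$, the full gradient vanishes at $(\alpha_\theta,\kappa_\theta\boldsymbol\beta_0)$.

Let $\mathcal E(\Delta)$ be the excess loss at a displacement $\Delta\in\mathbb R^{p+1}$, and put $N=(1,\mathbf x^{\rm T})\Delta$. The conditional density of $Y$ is bounded below within distance one of $\alpha_\theta+\kappa_\theta Z$ when $|Z|\le3$. Also $P(|N|\ge c\|\Delta\|_2)\ge1/2$, because $N$ is normal. Hence
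$$
\mathcal E(\Delta)\ge cE\{\mathbf 1(|Z|\le3)\min(N^2,|N|)\}\ge c\min(\|\Delta\|_2^2,\|\Delta\|_2). \tag{A.1}
$$

Let $\Omega$ be the supremum, over $\|\Delta\|_1\le R$, of the absolute difference between the empirical and population excess losses. Symmetrization and contraction (Ledoux and Talagrand (1991, Theorem 4.12)) give
$$
Ee^{t\Omega}\le2(p+1)\exp(CMt^2R^2/n),\qquad t>0.
$$
For large $A_0$, it follows that $\Omega\le\lambda R/2$ with probability $1-O(1/p)$.

Let $\widehat\Delta$ be the displacement of (2.1), and let $\Delta=\widehat\Delta\min(1,R/\|\widehat\Delta\|_1)$. By convexity, the penalized objective at $\Delta$ is no larger than at zero. Thus
$$
\mathcal E(\Delta)+\lambda\|\Delta\|_1\le\frac{\lambda R}2+2\lambda\sqrt{k+1}\,\|\Delta\|_2\le\frac{\lambda R}2+\frac{\mathcal E(\Delta)}2+C_1\lambda^2k,
$$
where the last step uses (A.1) and $v\le c_0$. Take $R=4C_1\lambda k$. Then $\|\Delta\|_1<R$, so $\Delta=\widehat\Delta$, and (A.1) gives $\|\widehat\Delta\|_2^2\le Cv$. In the inner product given by $\Sigma$, the angle between $\widehat{\boldsymbol\beta}$ and $\boldsymbol\beta_0$ is then acute. Its squared sine $u$ is at most $M\|\widehat\Delta\|_2^2/\kappa_\theta^2$. ∎

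### A.3. Proof of Theorem 1

Write $Z=\sqrt{1-u}\,U+\sqrt u\,W$. In the linear and log-linear cases,
$$
Y=G(\sqrt{1-u}\,U)+\sigma(\sqrt{1-u}\,U)\,\widetilde\varepsilon, \tag{A.2}
$$
with $\widetilde\varepsilon=\varepsilon+(G'/\sigma)\sqrt uW$ and $\widetilde\varepsilon=e^{b\sqrt uW}(c_2+\varepsilon)-c_2$, respectively. This proves sufficiency. For necessity we continue the conditional characteristic function to complex values of the index.

*Step 1: analytic continuation.* For $z=x+iy$,
$$
|\phi_u(\zeta-\sqrt{1-u}\,z)|=\phi_u(\zeta-\sqrt{1-u}\,x)\,e^{(1-u)y^2/(2u)},\qquad\frac{\phi_u(\zeta-\sqrt{1-u}\,x)}{\phi(\zeta)}\le\frac{e^{x^2/2}}{\sqrt u}.
$$
Hence $T_ug$ is entire of order at most two for $g\in L^1(\phi)$, and $|T_ug(z)|\le e^{Cy^2}$ if $|g|\le1$. Also, $T_u$ is injective on $L^1(\phi)$, since $\phi\,T_ug$ is a Gaussian convolution of a rescaling of $\phi g$.

Let $\psi$ be the characteristic function of $\varepsilon$, and set
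$$
m=T_uG,\qquad H=T_u(G^2+\sigma^2)-m^2,\qquad\Psi(t,\cdot)=T_u\{e^{itG}\psi(t\sigma)\},\quad t\in\mathbb R.
$$
These functions are entire of order at most two, and $H>0$ on $\mathbb R$. The function $\Psi$ is continuously differentiable in $t$, with derivative entire in $z$. For every complex $z$, we have $\Psi(0,z)=1$, and $\Psi(t,z)\to0$ as $|t|\to\infty$ by the Riemann–Lebesgue lemma. By Cauchy's estimate,
$$
\sup_{t,z\in\mathbb R}|\partial_z\Psi(t,z)|<\infty. \tag{A.3}
$$
If $Y$ given $U$ is a location-scale family, there is a characteristic function $\widetilde\psi$ of a standardized law such that
$$
\Psi(t,z)=e^{itm(z)}\widetilde\psi\{t\sqrt{H(z)}\}. \tag{A.4}
$$
By continuity, this holds for all real $t$ and $z$.

*Step 2: the variance.* Put $\Xi(t,z)=\Psi(t,z)\Psi(-t,z)$ and $g=|\widetilde\psi|^2$. For real $z$, $\Xi=g(t\sqrt H)$, and so
$$
2H\,\partial_z\Xi=tH'\,\partial_t\Xi.
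$$
This identity extends to complex $z$. Suppose $H$ has a zero $z_0$ of order $j\ge1$. Dividing by $(z-z_0)^{j-1}$ and letting $z\to z_0$ gives $\partial_t\Xi(t,z_0)=0$ for $t\ne0$. Then $\Xi(t,z_0)\equiv1$, contradicting its decay as $t\to\infty$.

Thus $H$ has no zeros. By Hadamard's factorization theorem, $H=e^P$ for a real polynomial $P$. Choose $w$ with $wg'(w)\ne0$. At real $z$ and $t=w/\sqrt{H(z)}$, we have $\partial_z\Xi=wg'(w)P'(z)/2$. By (A.3), $P'$ is bounded. Therefore $\sqrt{H(z)}=de^{bz}$ for some $d>0$ and real $b$.

*Step 3: the mean.* For real $r$, (A.4) now gives
$$
\Psi(t,z)=\Psi(te^{br},z-r)\exp[it\{m(z)-e^{br}m(z-r)\}],
$$
first for real and then for complex $z$. Fix $t\ne0$ with $\Psi(t,0)\ne0$. The two functions $\Psi$ in this display have order at most two and the same zeros. By Hadamard's theorem, $m(z)-e^{br}m(z-r)$ is a polynomial of degree at most two. Hence $m'''(z)=m'''(0)e^{bz}$. So $m$ is a polynomial if $b=0$, and a polynomial plus a multiple of $e^{bz}$ otherwise.

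Differentiate (A.4) in $z$, and then set $t=we^{-bz}/d$, where $w\widetilde\psi(w)\ne0$. By (A.3), $m'(z)e^{-bz}$ is bounded on $\mathbb R$. It follows that $m$ is affine if $b=0$, and that $m=c_1+c_2e^{bz}$ otherwise.

*Step 4: inversion.* If $b=0$, injectivity shows that $G$ is affine. Then $T_u\sigma^2$ is constant, and so is $\sigma$. If $b\ne0$, the functions $T_u(G-c_1)$ and $T_u\{(G-c_1)^2+\sigma^2\}$ are multiples of $e^{bz}$ and $e^{2bz}$. By injectivity, $G-c_1$ and $\sigma$ are multiples of $\exp(bz/\sqrt{1-u})$. This proves necessity.

Finally, suppose $(\theta_1,u_1)$ and $(\theta_2,u_2)$ give the same law of $(U,Y)$, with $u_1\ge u_2$. Define $u$ by $1-u_1=(1-u_2)(1-u)$. Then $T_{u_1}=T_{u_2}T_u$, so $F_{\theta_2}(\cdot\mid z)=F^u_{\theta_1}(\cdot\mid z)$ for almost every $z$. Either $u=0$, or both models are linear or log-linear. ∎

### A.4. Proof of Theorem 2

**Lemma 1.** *Assume* (i), *and fix $L\ge4$ and $\bar u<1$. There are $B,\eta,c,C>0$ such that the following hold uniformly over $\theta\in\mathcal N_\eta$ and $u\le\bar u$.*

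(a) *For $|z|\le L+1$, $F^u(-B\mid z)\le1/(2L)$ and $F^u(B\mid z)\ge1-1/(2L)$. On $[-B,B]$, the difference quotients of $F^u(\cdot\mid z)$ are at least $c$.*

(b) *For $|y|\le B$, $F^u(y\mid\cdot)$ has $C^s$ norm at most $C$ on $[-L-1,L+1]$.*

(c) *We have $\|Q^u-Q\|_L\le Cu$, and* (2.3) *holds in $\|\cdot\|_L$ with a uniform remainder.*

(d) *As $\eta\to0$, $\|Q^u_\theta-Q^u_{\theta_0}\|_L\to0$ uniformly. The interquartile range of $F^u(\cdot\mid z)$ is at least $c$ for $|z|\le L$.*

*Proof.* As $\eta\to0$, $F_\theta(y\mid z)$ converges locally uniformly to $F_{\theta_0}(y\mid z)$. These functions are bounded, so the same holds for $F^u_\theta$, uniformly in $u$. Choose $B$ for $\theta_0$ with a margin, and then $\eta$ small. Restricting the expectation in $T_u$ to $|W|\le1$ bounds the difference quotients. This gives (a). Part (d) follows from (a) and the joint continuity of $Q^u_{\theta_0}(\tau,z)$.

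Let $w$ be a smooth, compactly supported function equal to one on $[-L-2,L+2]$. For small $\eta$, $w(\cdot)F(y\mid\cdot)$ has bounded $C^s(\mathbb R)$ norm, which $T_u$ does not increase. For $|z|\le L+1$, the remaining part of $F^u$ is the integral of a bounded function against $\phi_u(\zeta-\sqrt{1-u}\,z)$, over a region where the argument has modulus at least one. That part and its derivatives of any fixed order are $O(u^2)$. This proves (b). With Taylor's formula it also gives
$$
F^u(y\mid z)=F(y\mid z)+\tfrac u2(\partial_z^2-z\partial_z)F(y\mid z)+O(u^{\min(s,3)/2}).
$$
By (a), $\|Q^u-Q\|_L\le Cu$. With $e=(y-G)/\sigma$, we have $\partial_ze=-(a+be)$, $\partial_yF(y\mid z)=f(e)/\sigma$, and
$$
(\partial_z^2-z\partial_z)F(y\mid z)=f'(e)(a+be)^2+f(e)\{(b+z)(a+be)-a'-b'e\}.
$$
These derivatives are equicontinuous because $s>2$. Expanding $F^u(Q^u\mid z)=\tau$ about $y=Q$ yields (2.3). ∎

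*Step 1: the first-order change of shape.* Write $e_\tau=F^{-1}(\tau)$, and let $S(\tau)$ be the shape of $Q$, which is free of $z$. For a function $g$, put
$$
\Pi g(\tau)=\frac{g(e_\tau)-g(e_{1/2})-S(\tau)\{g(e_{3/4})-g(e_{1/4})\}}{e_{3/4}-e_{1/4}}.
$$
This operator annihilates affine functions. At $\theta_0$, $\Pi g\equiv0$ on $(0,1)$ only if $g$ is affine. With $P_z(e)=\{a(z)+b(z)e\}^2$, (2.3) shows that the shape $S^u$ of $Q^u$ satisfies
$$
S^u(\tau,z)-S^u(\tau,z')=-\tfrac u2\,\Pi\{\ell(P_z-P_{z'})\}(\tau)+o(u). \tag{A.5}
$$

*Step 2: classification.* We claim that, at $\theta_0$, the product $\ell(P_z-P_{z'})$ is affine for all $z,z'$ if and only if $\theta_0$ is singular. Linear and log-linear models are exactly those with $(a,b)$ constant, and for them the product vanishes. In the homoscedastic normal model, $b=0$ and $\ell(e)=-e$, so it is affine.

Conversely, suppose the product is always affine. If $P_z$ is free of $z$, then $(a,b)$ is constant by continuity. Otherwise, consider the linear space of polynomials $R$ of degree at most two for which $\ell R$ is affine; this is Pearson's equation for $f_0$. A positive density on $\mathbb R$ is not monotone, so $\ell(e_0)=0$ for some $e_0$. Hence $\ell(e)R(e)=c_R(e-e_0)$. The linear map $R\mapsto c_R$ is injective, because $\ell$ is continuous and not identically zero. The space is therefore spanned by a single $R\ne0$, and $P_z=P_0+w(z)R$ with $w$ continuous and nonconstant.

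Each $P_z$ has discriminant zero. The discriminant of $P_0+wR$ thus vanishes on an interval of $w$, and so identically. Its $w^2$ coefficient is the discriminant of $R$. Hence $R$ is constant or has a double real root. A double root would give $\ell=c_R(e-e_0)/R$ a pole. So $R$ is constant, $\ell$ is affine, and $F_0$ is normal. The discriminant of $P_0+wR$ is then $-4b(0)^2wR$, so $b(0)=0$. Comparing coefficients of $e^2$ gives $b\equiv0$. This proves the claim, and (A.5) gives the assertion for singular centers.

*Step 3: regular centers.* By Step 2, the coefficient of $u$ in (A.5) is nonzero at $\theta_0$ for some $(\tau,z,z')$. It stays bounded away from zero on $\mathcal N_\eta$ for small $\eta$. This proves (2.2) for all large $L$ and for $u\le u_1$, with some $u_1>0$.

Let $u\in[u_1,\bar u]$. If $D_L(Q^u_{\theta_0})=0$ for every $L$, then $Y$ given $U$ is a location-scale family, which Theorem 1 excludes. The quantity $D_L(Q^u_{\theta_0})$ is continuous in $u$ and nondecreasing in $L$. By compactness, its minimum over $[u_1,\bar u]$ is positive for all large $L$. Lemma 1(d) extends this bound to $\mathcal N_\eta$ for small $\eta$. ∎

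### A.5. Proof of Theorem 3

Take $B$ and $\eta$ from Lemma 1, reducing $\eta$ at a regular center so that (2.2) holds. Condition on the first two subsamples. Then $V=\mu U$, and Chebyshev's inequality gives $|\mu^2-1|\le h_n^s$ with probability $1-o(1)$. Put $t_*=\mu^2u$. For $t\le t_*$, let
$$
d_t^2=\mu^2-t,\qquad u_t=(t_*-t)/d_t^2\le u.
$$
Both $d_t^2$ and $1-t$ are bounded away from zero. In distribution, $V$ is the sum of two independent terms: $d_t$ times an index with error $u_t$, and an $N(0,t)$ variable that is independent of that index and $Y$. Fourier inversion gives
$$
E\{\mathbf 1(Y\le y)K_t(x-V)\}=\int\frac1{h(t)}K\Big\{\frac{x-x'}{h(t)}\Big\}F^{u_t}(y\mid x'/d_t)\,\phi_{d_t^2}(x')\,dx', \tag{A.6}
$$
where $K$ is the inverse Fourier transform of $\Lambda$. This kernel is rapidly decreasing, integrates to one, and has vanishing moments of all positive orders.

Let $x=z\sqrt{1-t}$ with $|z|\le L$, and let $|y|\le B$ or $y=\infty$. The function being smoothed in (A.6) is bounded, and by Lemma 1(b) it is $C^s$ in a fixed neighborhood of $x$. Also $x/d_t=z+O(h_n^s)$. Hence (A.6) equals
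$$
F^{u_t}(y\mid z)\,\phi_{d_t^2}(x)+O\{r_n(t)\}.
$$

For the stochastic error, put $R_t=\mathrm e+t/h_n^2$. Since $\exp\{t/h(t)^2\}\le R_t$,
$$
\|K_t\|_2^2\le CR_t/h_n,\qquad\|K_t\|_\infty\le CR_t^{1/2}/h_n,\qquad\|K_t'\|_\infty\le Cn.
$$
Apply Bernstein's inequality at all trial values $t\le t_*$, on a grid of $z$ with mesh $n^{-3}$, and at the marginal quantiles of $Y$ with levels $jn^{-3}$. With probability $1-o(1)$, every corresponding sample average is within
$$
CR_t^{1/2}\{\log n/(nh_n)\}^{1/2}=CR_t^{1/2}h_n^s\le Cr_n(t)
$$
of (A.6). The last step uses $\{h(t)/h_n\}^2\ge cR_t^{1/2}$ and $s>2$. The bound on $K_t'$ extends this to all $|z|\le L$. With probability $1-O(1/n)$, no cell of the $y$-grid contains two observations, so it extends to all $y$ as well.

The factor $\phi_{d_t^2}(x)$ is bounded below, and $r_n(1)\to0$. Taking ratios and using Lemma 1(a) and (d), we obtain, for all trial values $t\le t_*$,
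$$
\|\widehat Q_t-Q^{u_t}\|_L+|D_L(\widehat Q_t)-D_L(Q^{u_t})|\le C_1r_n(t). \tag{A.7}
$$
Part (a) follows from $t=0$ and Lemma 1(c).

For (b), let $t^\circ$ be the largest trial value not exceeding $t_*$. Then $u_{t^\circ}\le C/n$, so $D_L(Q^{u_{t^\circ}})\le C/n$. With $A=C_1+1$, $t^\circ$ qualifies in (2.5) for large $n$. Hence $\widehat t\le t_*\le2u$, which gives $r_n(\widehat t\,)\le Cr_n(u)$. By (2.2) and (A.7),
$$
cu_{\widehat t}\le D_L(Q^{u_{\widehat t}})\le(A+C_1)r_n(\widehat t\,).
$$
Finally, $\|\widehat Q-Q\|_L\le C_1r_n(\widehat t\,)+Cu_{\widehat t}$ and $|\widehat t-u|\le Cu_{\widehat t}+h_n^s$. ∎

### A.6. Proof of Theorem 4

The upper bounds follow from Proposition 1 and Theorem 3. For the lower bounds, we first show that a sparse component of the index can imitate unobserved noise. The mixture is the one used for linear regression by Ingster, Tsybakov, and Verzelen (2010) and Cai and Guo (2018).

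Let $P^u_\theta$ be the law of $(\mathbf x,Y)$ when $\mathbf x\sim N(0,I)$ and $Y$ follows (1.1) with $Z=\sqrt{1-u}\,X_1+\sqrt u\,W$, where $W$ is independent and unobserved. The law $P^0_\theta$ is an admissible single-index model.

**Lemma 2.** *Let $2\le k\le p^\nu$, $\nu<1/2$. Suppose the densities $q(\cdot\mid\zeta)$ of $Y$ given $Z=\zeta$ are positive and satisfy*
$$
\chi^2\{q(\cdot\mid\zeta)\,\|\,q(\cdot\mid\zeta')\}\le C_*(\zeta-\zeta')^2e^{C_*|\zeta-\zeta'|}. \tag{A.8}
$$
*There is $c_*>0$, depending only on $C_*$ and $\nu$, with the following property. Uniformly over such $\theta$ and $u\le\min(c_*v,1/2)$, the law $(P^u_\theta)^{\otimes n}$ is within $o(1)$ in total variation of a mixture of $n$-sample laws of* (1.1) *with the same $\theta$, $\Sigma=I$, and $k$-sparse unit index vectors.*

*Proof.* Let $\mathcal S$ be a uniformly chosen subset of $\{2,\ldots,p\}$ of size $k-1$. Replace $W$ by $W_{\mathcal S}=(k-1)^{-1/2}\sum_{j\in\mathcal S}X_j$. Given $(X_1,Y)$, the one-observation likelihood ratio with respect to $P^u_\theta$ is a function $g(W_{\mathcal S})$ with mean one. For two subsets with overlap $J$, the variables $W_{\mathcal S}$ and $W_{\mathcal S'}$ have correlation $J/(k-1)$. The Hermite expansion of $g$ gives
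$$
E\{g(W_{\mathcal S})g(W_{\mathcal S'})\mid X_1,Y\}\le1+\frac J{k-1}\operatorname{Var}\{g(W_{\mathcal S})\mid X_1,Y\}.
$$
The mean of this variance is the average $\chi^2$ divergence of $q(\cdot\mid Z)$ from the density of $Y$ given $X_1$. By convexity in the second argument and (A.8), it is at most $Cu$.

For independent subsets, $J$ is hypergeometric, and its moment generating function is at most that of the corresponding binomial (Hoeffding (1963)). The second moment of the mixture likelihood ratio is therefore at most
$$
E\exp\Big(\frac{CnuJ}{k-1}\Big)\le\exp\Big(\frac{k^2p^{2Cc_*}}{p-1}\Big).
$$
This tends to one if $2Cc_*<1-2\nu$. ∎

Fix $\eta$. Let $f_1$ be a positive smooth density that equals $f_0$ on $[-1/\eta,1/\eta]$, has the same mass as $f_0$ on each side of that interval, and equals $|e|^{-4}$ for large $|e|$. Its distribution function $F_1$ agrees with $F_0$ on the interval, and
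$$
f_1(e)\asymp(1+|e|)^{-4},\qquad|f_1^{(j)}(e)|\le C_j(1+|e|)^{-4-j}. \tag{A.9}
$$
Note that (A.8) holds whenever $\partial_\zeta\log q$ is bounded.

*Step 1: linear and log-linear centers.* Let $\theta_1=(G_0,\sigma_0,F_1)$. The derivative $\partial_\zeta\log q=-b-\ell(e)(a+be)$ is bounded by (A.9). Take $u=c\min(v,1)$ with $c$ small. By (A.2), $P^u_{\theta_1}=P^0_{\theta_2}$ for a triple $\theta_2$. As $u\to0$, this triple converges to $\theta_1$ with all derivatives on compact sets. So $\theta_2\in\mathcal N_\eta$.

Condition (ii) implies $(a,b)\ne(0,0)$. The coefficient $a+be$ of $z$ in the braces of (2.3) is then not identically zero, and $\|Q_{\theta_2}-Q_{\theta_1}\|_{L_0}\ge cu$. By Lemma 2, $(P^0_{\theta_2})^{\otimes n}$ is within $o(1)$ of a mixture of admissible laws with quantile function $Q_{\theta_1}$. The two-point testing bound gives
$$
\mathcal R_n\ge c\min(v,1). \tag{A.10}
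$$

*Step 2: homoscedastic normal centers.* By rescaling $Y$, we may carry out the calculation with $\sigma_0=1$. Choose a smooth, compactly supported $G_1$ with $G_1'(0)\ne0$ and $\theta_1=(G_1,1,F_0)\in\mathcal N_{\eta/2}$. Put
$$
m=T_uG_1,\qquad w=T_u(G_1^2)-m^2,\qquad\theta_2=(m,\sqrt{1+w},F_0).
$$
For small $u$, $\theta_2\in\mathcal N_\eta$. Since $w(0)=uG_1'(0)^2+o(u)$, comparison of the interquartile ranges at zero gives $\|Q_{\theta_2}-Q_{\theta_1}\|_{L_0}\ge cu$.

Given $X_1=z$, the variable $Y-m(z)$ is $\xi_1+\varepsilon$ under $P^u_{\theta_1}$ and is distributed as $\xi_2+\varepsilon$ under $P^0_{\theta_2}$. Here $\xi_1=G_1(Z)-m(z)$ and $\xi_2\sim N\{0,w(z)\}$. Their first two moments agree. Uniformly in $z$,
$$
\xi_1=\sqrt u\,G_1'(\sqrt{1-u}\,z)W+O\{u(1+W^2)\},\qquad|\xi_1|\le C\sqrt u(1+|W|).
$$
Thus $E\xi_1^3=O(u^2)$ and $(E\xi_i^j)^2\le(Cu)^jj!$. Let $q_i$ be the density of $\xi_i+\varepsilon$. Since $q_2\ge c\phi$, Parseval's identity for Hermite polynomials gives
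$$
\chi^2(q_1\|q_2)\le C\sum_{j\ge3}\frac{(E\xi_1^j-E\xi_2^j)^2}{j!}\le Cu^4.
$$
For $u=c\min(v,n^{-1/4})$ with $c$ small, the two $n$-sample laws are within $1/8$ in total variation. Condition (A.8) holds for $\theta_1$, because its left side is $\exp[\{G_1(\zeta)-G_1(\zeta')\}^2]-1$. Lemma 2 yields
$$
\mathcal R_n\ge c\min(v,n^{-1/4}). \tag{A.11}
$$

*Step 3: a bound at every center.* We show that
$$
\mathcal R_n\ge c\,r_n\{\min(v,n^{-\gamma})\}. \tag{A.12}
$$
Choose smooth $G_1$ and $\sigma_1>0$ that agree with $G_0$ and $\sigma_0$ on $[-1/\eta,1/\eta]$ and are constant outside a compact set. Let $q(y;\zeta,g)$ be the density of $G_1(\zeta)+g+\sigma_1(\zeta)\varepsilon$, where $\varepsilon\sim F_1$. By (A.9), uniformly over $\zeta$ and $|g|\le1$,
$$
q(y;\zeta,g)\ge cf_1(y),\qquad|\partial_\zeta^i\partial_g^jq(y;\zeta,g)|\le C_{ij}f_1(y). \tag{A.13}
$$

Take $u=c\min(v,n^{-\gamma})$ and $R=\mathrm e+u/h_n^2$. There is a fixed $\alpha\in(0,1/2)$ such that $h(u)\le n^{-2\alpha}$ and $R\le n$ for large $n$. Put
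$$
\omega=\frac{2\sqrt{s+1}}{h(u)},\qquad d=\frac{R^\alpha}\omega\le n^{-\alpha},\qquad\delta=c_2\omega^{-s}.
$$
Since $u/h(u)^2\ge\log R-1$, we have $e^{-u\omega^2/4}\le CR^{-(s+1)}$.

Let $w$ be smooth and supported in $(-1,1)$, with $|w|\le w(0)=1$. For $1\le j\le J=\lfloor1/(2d)\rfloor$, set $z_j=2jd$ and
$$
w_j(\zeta)=w\{(\zeta-z_j)/d\},\qquad g_j(\zeta)=\delta w_j(\zeta)\cos\{\omega(\zeta-z_j)\}.
$$
Let $\theta^{(0)}=(G_1+\sum_ig_i,\sigma_1,F_1)$, and obtain $\theta^{(j)}$ by reversing the sign of $g_j$. The supports are disjoint and $d\ge1/\omega$, so the perturbations have $C^s$ norm at most $Cc_2$. For small $c_2$, all these models lie in $\mathcal N_\eta$ and satisfy (A.8) with a common constant. Their quantile functions are at least $2\delta$ apart.

The conditional densities of $Y$ given $Z=\zeta$ under $\theta^{(0)}$ and $\theta^{(j)}$ differ by $\Delta_j(y,\zeta)=\Gamma\{\zeta,\omega(\zeta-z_j)\}$, where
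$$
\Gamma(\zeta,\vartheta)=q\{y;\zeta,\delta w_j(\zeta)\cos\vartheta\}-q\{y;\zeta,-\delta w_j(\zeta)\cos\vartheta\}.
$$
This function changes sign under $\vartheta\mapsto\vartheta+\pi$. Its Fourier series $\sum_l\Gamma_l(\zeta)e^{il\vartheta}$ therefore has no constant term. Each $\Gamma_l$ is supported on an interval of length $2d$. By (A.13) and two integrations by parts in $\vartheta$,
$$
|\Gamma_l^{(N)}(\zeta)|\le C_N\,\delta d^{-N}l^{-2}f_1(y),\qquad N\ge0.
$$
Apply Plancherel's identity, treating separately the frequencies within $\omega/2$ of $l\omega$ and all others. For $l\ne0$,
$$
\|\phi_u*(\Gamma_le^{il\omega\,\cdot})\|_2\le e^{-u\omega^2/8}\|\Gamma_l\|_2+(2/\omega)^N\|\Gamma_l^{(N)}\|_2.
$$
Choose $N$ with $2\alpha N\ge s+1$, and sum over $l$. This gives
$$
\|\phi_u*\Delta_j(y,\cdot)\|_2^2\le C\delta^2dR^{-(s+1)}f_1(y)^2.
$$
The densities of $Y$ given $X_1=z$ differ by $(\phi_u*\Delta_j)(y,\sqrt{1-u}\,z)$, and both are at least $cf_1(y)$. Using $h(u)^2\le Rh_n^2$, we obtain
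$$
n\chi^2\big(P^u_{\theta^{(j)}}\|P^u_{\theta^{(0)}}\big)\le Cc_2^2\,n\,h(u)^{2s+1}R^{\alpha-s-1}\le Cc_2^2\log n.
$$
Also $\log J\ge(\alpha/2)\log n$ for large $n$. For small $c_2$, Fano's inequality (Tsybakov (2009)) shows that no rule identifies a uniformly chosen $j$ with probability above $1/4$. By Lemma 2, the same holds up to $o(1)$ for the corresponding mixtures of admissible laws. An estimate with error below $\delta$ identifies $j$. Hence $\mathcal R_n\ge\delta$, which proves (A.12).

*Step 4: conclusion.* Since $r_n\ge h_n^s$, the bounds (A.10)–(A.12) complete parts (a) and (b). The two conditions in (c) are $v=O(h_n^2)$ and $v=O(h_n^s)$, and the upper bounds show that they are sufficient. If $v/h_n^2$ is unbounded, (A.12) with $\gamma=1/(2s+1)$ shows that $\mathcal R_n/h_n^s$ is unbounded. At a singular center, (A.10) and (A.11) give the same conclusion whenever $v/h_n^s$ is unbounded. ∎
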